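# Approximate Markov Properties of Cumulative Distribution Networks: How Far Conditional Dependence Can Travel

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cumulative distribution network (CDN), variables that share no function are marginally independent, but they can become dependent once the variables between them are observed. We ask how far this dependence can travel. We show that if the functions of a CDN are bivariate distribution functions with densities, then conditional dependence, averaged over the observations, decays exponentially with graph distance at a rate that depends only on the maximum degree $\Delta$. No assumption is made on the strength or sign of the interactions, or on the cycles of the graph. The decay length is at most polynomial in $\Delta$. For positively dependent functions it is $O(\Delta)$, and this order is attained. We then show that with trivariate functions there need be no decay at all, even on trees of bounded degree.

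**Keywords:** graphical models, cumulative distribution function, conditional independence, correlation decay

## 1. Introduction

The independence properties of a graphical model determine which observations can be ignored when answering a query. In a Markov random field, observing a separating set makes everything beyond it irrelevant. The cumulative distribution networks of Huang and Frey (2011), which write a joint cumulative distribution function (CDF) as a product of local CDFs, behave in the opposite way. Separated variables are independent when the separator is unobserved, and observing it can couple them. A prediction for one variable may therefore depend on the entire network, and the known exact algorithms for graphs with cycles require a junction tree (Huang, Jojic and Meek, 2010; Silva, 2015).

Graph separation says nothing about the size of this induced dependence. In a general bi-directed graphical model it can persist undiminished along an arbitrarily long chain. One might expect the same of a CDN whose functions are sufficiently strong.

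Here we show that no choice of bivariate functions with densities achieves this. Every such CDN is approximately Markov with respect to its own graph, on a length scale set by the degree alone. We will first reduce the question to bounding the probability that two posterior samples disagree along a long path. We will then bound this probability for positively dependent functions and for arbitrary ones. Finally, we will show that the restriction to two arguments per function cannot be removed.

### 1.1 Notation

A *pairwise CDN* consists of a finite simple graph $\mathcal G=(V,E)$ without isolated nodes and a joint CDF

$$F(\mathbf x)=\prod_{e=uv\in E}\phi_e(x_u,x_v),$$

where each $\phi_e$ is the CDF of a random pair $Y^e=(Y^e_u,Y^e_v)$ that has a density. Univariate CDFs with densities can be absorbed into a neighboring $\phi_e$. All degrees are at most $\Delta$, where $\Delta\ge2$.

Taking the $Y^e$ to be independent, the variables $X_v=\max_{e\ni v}Y_v^e$ have joint CDF $F$ (see Liebscher, 2008). We say that the edge attaining the maximum *wins* at $v$.

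Throughout, $C$ is the set of observed nodes, and we put $x_v=\infty$ for $v\notin C$. We write $\partial_S$ for the mixed derivative in the variables of $S$. Derivatives of $\phi_e$ are understood as integrals of its density, and identities hold almost everywhere. The density of the observations is

$$Z=\partial_C[F]=\sum_w\prod_e\partial_{w^{-1}(e)}[\phi_e],\tag{1}$$

where $w$ assigns an incident edge to each node of $C$. The term indexed by $w$ is the density of $\mathbf X_C$ on the event that $w$ lists the winners. Silva (2015) used this expansion for sampling.

### 1.2 Measuring Conditional Dependence

**Definition 1** *For disjoint $A,B,C\subseteq V$, let $\delta(A,B\mid C)$ be the expectation over $\mathbf X_C$ of the total variation distance between the conditional law of $(\mathbf X_A,\mathbf X_B)$ and the product of its two conditional marginals.*

Equivalently, $\delta(A,B\mid C)$ is the expected distance between the law of $\mathbf X_A$ given $\mathbf X_{B\cup C}$ and its law given $\mathbf X_C$. The following standard example shows that marginal independence constraints give no control over it.

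**Example 1 (Parity chain)** Place independent fair bits on the edges of a path with nodes $0,\dots,r$. Let $X_v$ be the sum modulo 2 of the bits at $v$, plus independent uniform noise on $(0,1)$. This distribution satisfies the constraints of the bi-directed path. Given the interior variables, $\lfloor X_0\rfloor$ is a fair bit that determines $\lfloor X_r\rfloor$. Hence $\delta=1/2$ for every $r$.

## 2. Approximate Markov Properties of Cumulative Distribution Networks

In the next three statements, $A,C,B_1,\dots,B_m$ are disjoint node sets, and every $B_j$ is at distance at least $r\ge3$ from $A$. The case $m=1$ is an approximate global Markov property. The general case also bounds the total influence of many distant sets.

**Theorem 2 (Decay in pairwise CDNs)** *There is an absolute constant $K$ such that every pairwise CDN satisfies*

$$\sum_j\delta(A,B_j\mid C)\le |A|\,\Delta^{K}\exp\left(-r/\Delta^{K}\right).$$

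We call a bivariate CDF *positively dependent* if $\phi\,\partial_{x,y}[\phi]\ge\partial_x[\phi]\,\partial_y[\phi]$. This is the condition associated with max-infinite divisibility (Balkema and Resnick, 1977). Among the examples of Huang and Frey (2011), it holds for Gumbel copulas, bivariate sigmoids and Gaussian CDFs with non-negative correlation.

**Theorem 3 (Positively dependent functions)** *If every $\phi_e$ is positively dependent, then*

$$\sum_j\delta(A,B_j\mid C)\le 10\,|A|\,\Delta^3\exp\left(-\frac r{51\Delta}\right).$$

**Proposition 4 (Sharpness)** *There is an absolute constant $K'$ such that, for every large $\Delta$ and for arbitrarily large $r$, some tree-structured CDN with positively dependent functions has a set $C$ and single nodes $A,B_1,\dots,B_m$ with*

$$\sum_j\delta(A,B_j\mid C)\ge\Delta^{-4}\exp(-K'r/\Delta).$$

**Theorem 5 (No decay for trivariate functions)** *There are constants $\Delta,c>0$ and a trivariate CDF $\phi$ with a density such that the following holds for every $r$. Some tree-structured CDN, with all functions equal to $\phi$ and each variable in at most $\Delta$ functions, has a node $\alpha$, a set $B$ at distance at least $r$ from $\alpha$, and a set $C$ with $\delta(\alpha,B\mid C)\ge c$.*

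**Example 2 (Local inference)** Suppose we wish to predict $X_v$ from any set of observed variables in a pairwise CDN. By Theorem 2, discarding the observations beyond distance $\Delta^{O(1)}\log(2/\epsilon)$ changes the prediction by at most $\epsilon$ in expected total variation. Discarding a variable only requires setting its argument to $\infty$. The size of the remaining model is bounded independently of $|V|$ and of the functions. If it has no cycles, the derivative-sum-product (DSP) algorithm of Huang and Frey (2011) solves it exactly.

### 2.1 The Relationship to Earlier Decay Results

To our knowledge, previous work on CDNs treats only exact independence. For max-stable laws with positive continuous densities, Papastathopoulos and Strokorb (2016) showed that conditional independence given all remaining variables forces marginal independence, which makes an approximate statement natural.

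The decay length of conditional dependence is called the Markov length in physics (Sang and Hsieh, 2025). Zhang and Gopalakrishnan (2025) proved it finite for hidden Markov networks at high temperature, and showed that it can be infinite at low temperature.

Our methods are closest to those for the monomer-dimer model of Heilmann and Lieb (1972). Lemma 6 adapts the disagreement argument of van den Berg (1999). Lemma 7 is a form of the path recursion of Godsil (1981), which Bayati et al. (2007) used to prove correlation decay. Lam and Sen (2022) treated independent random weights, and Fan, Wee and Yang (2026) treated the posterior of a geometric planted matching model.

In those results the constants depend on the weights or on their distribution. The weights in Equation (1) are dependent, can vanish, and can be arbitrarily large. We obtain a uniform rate by using the fact that the observations are drawn from the density $Z$ itself.

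### 2.2 Disagreement Paths

Fix an edge $e_0=v_0v_1$ with $v_0\in A$ and $v_1\in C$. A *path of order $k$* is a sequence $\gamma=(v_0,\dots,v_{k+1})$ with edges $e_i=v_iv_{i+1}$, where $v_1,\dots,v_k$ are distinct nodes of $C$ and $v_{k+1}\notin C$. Write $x_i=x_{v_i}$ and

$$d_i=\phi_{e_i},\qquad b_i=\partial_{v_i}[\phi_{e_i}],\qquad a_i=\partial_{v_{i+1}}[\phi_{e_i}],\qquad c_i=\partial_{v_i,v_{i+1}}[\phi_{e_i}].$$

On the two end edges we use only $a_0,d_0$ and $b_k,d_k$, which are marginal densities and CDFs. Put

$$W_0=a_0d_0,\qquad W_i=a_ib_i+c_id_i\quad(0<i<k),\qquad W_k=b_kd_k,$$

$$Z_\gamma=\partial_{C\setminus\gamma}\Big[\prod_{e\notin\gamma}\phi_e\Big],\qquad p(\gamma)=2\,W_0\cdots W_k\,\frac{Z_\gamma^2}{Z^2}.$$

Let $Q_k=Q_k(e_0)$ be the sum of $\mathbb E[p(\gamma)]=\int Zp(\gamma)\,d\mathbf x_C$ over all paths of order $k$.

**Lemma 6** *We have $\sum_j\delta(A,B_j\mid C)\le\sum_{e_0}\sum_{k\ge r-1}Q_k(e_0)$, where the outer sum has at most $\Delta|A|$ terms.*

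**Proof** Draw $Y,Y'$ independently given $\mathbf x_C$, with winners $w,w'$. At each $v\in C$ with $w(v)\ne w'(v)$, link the edges $w(v)$ and $w'(v)$. An edge has at most one link per observed endpoint, so the linked components are chains or cycles.

Exchange $Y^e$ and $Y'^e$ on every component containing an edge that meets $A$. Each observed node still has exactly one winner in each copy. The links are unchanged, as is the product of the two weights in Equation (1). Given $\mathbf x_C$ and $w$, the $Y^e$ are independent, with laws that depend on $w$ only through $w^{-1}(e)$. The exchange is therefore a measure-preserving involution.

Unless an exchanged edge meets $B_j$, the new first copy takes the values $(\mathbf X'_A,\mathbf X_{B_j})$, which have the product law. The total variation distance is thus at most the probability that some component is a path from $A$ to $B_j$. Such a path has order at least $r-1$.

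A given $\gamma$ is a component exactly when $\{w(v_i),w'(v_i)\}=\{e_{i-1},e_i\}$ for all $1\le i\le k$. There are two choices at $v_1$. Each interior edge then contributes $a_ib_i$ or $c_id_i$ according to the choice at the next node. The end edges contribute $W_0W_k$, and the other edges contribute $Z_\gamma$ in each copy. The probability is therefore $p(\gamma)$. ■

### 2.3 Messages Along a Path

We only need paths with $p(\gamma)>0$. For these, all the $a_i,b_i,d_i$ are positive almost everywhere, since the indefinite integral of a non-negative function is positive at almost every point where the function is. For $1\le i\le k$, define

$$\mu_i=\partial_{C\setminus\{v_1,\dots,v_i\}}\Big[\prod_{e\ne e_0,\dots,e_{i-1}}\phi_e\Big],\qquad\lambda_i=\partial_{v_i}[\mu_i],$$

and let $\mu_0=Z$. These quantities depend only on the path up to $v_i$. They play the role of the DSP messages on a graph with cycles. The product rule gives

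$$\mu_i=a_i\mu_{i+1}+d_i\lambda_{i+1}\quad(0\le i<k),\qquad\mu_k=d_kZ_\gamma.\tag{2}$$

The terms of $\lambda_i$ in which $e_i$ wins at $v_i$ sum to $c_i\mu_{i+1}+b_i\lambda_{i+1}$ if $i<k$, and to $b_kZ_\gamma$ if $i=k$. In particular, all the messages are positive. Set

$$\theta_i=\frac{a_i\mu_{i+1}}{\mu_i}\quad(0\le i<k),\qquad\tau_i=\frac{b_i\lambda_{i+1}}{c_i\mu_{i+1}+b_i\lambda_{i+1}}\quad(0<i<k),$$

and $t_i=\theta_i\tau_i+(1-\theta_i)(1-\tau_i)\le1$. Then

$$\frac{a_ib_i}{W_i}=\frac{\theta_i\tau_i}{t_i},\qquad\frac{c_id_i}{W_i}=\frac{(1-\theta_i)(1-\tau_i)}{t_i}.\tag{3}$$

**Lemma 7** *For almost every $\mathbf x_C$, summing over paths of all orders that start with $e_0$,*

$$\sum_\gamma\frac{p(\gamma)}{t_1\cdots t_{k-1}}\le1.$$

**Proof** Expand $\mu_i\lambda_i$ according to the winner at $v_i$. An edge to a new observed node contributes

$$(a_i\mu_{i+1}+d_i\lambda_{i+1})(c_i\mu_{i+1}+b_i\lambda_{i+1})=\frac{W_i}{t_i}\,\mu_{i+1}\lambda_{i+1}.$$

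An edge to an unobserved node completes a path $\gamma$ and contributes $W_kZ_\gamma^2$. All other contributions are non-negative. Iterating bounds the sum by $2a_0d_0\mu_1\lambda_1/Z^2$. This is at most one because $Z=a_0\mu_1+d_0\lambda_1$. ■

Lemma 7 disposes of paths on which many $t_i$ are noticeably smaller than one. In the next two sections we will show that the model rarely generates observations for which the remaining paths matter.

## 3. Networks of Positively Dependent Functions

We will use Hilbert's inequality: the integral operator with kernel $1/(s+t)$ has norm at most $\pi$ on $L^2(0,\infty)$ (Hardy, Littlewood and Pólya, 1952, Theorem 316). It yields a bound in which the CDN functions no longer appear.

**Lemma 8** *For every path of order $k\ge2$,*

$$\int\frac{a_0\,c_1\cdots c_{k-1}\,b_k}{\prod_{i=1}^k(a_{i-1}+b_i)}\,dx_1\cdots dx_k\le\pi^{k-2}.$$

**Proof** Define functions on $\mathbb R\times(0,\infty)$ by

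$$\psi_1(x,s)=\frac{a_0(x)}{a_0(x)+s},\qquad\psi_{i+1}(y,s)=\int\frac{\psi_i(x,b_i(x,y))\,c_i(x,y)}{a_i(x,y)+s}\,dx.$$

Then $\|\psi_1\|_2^2=\int a_0=1$. For fixed $y$, substitute $t=a_i(x,y)$, so that $dt=c_i\,dx$. Hilbert's inequality gives

$$\int\psi_{i+1}(y,s)^2\,ds\le\pi^2\int\psi_i(x,b_i(x,y))^2\,c_i(x,y)\,dx.$$

Now integrate over $y$ and, for fixed $x$, substitute $s=b_i(x,y)$, so that $ds=c_i\,dy$. This gives $\|\psi_{i+1}\|_2\le\pi\|\psi_i\|_2$.

The integral in the lemma equals

$$\iint\psi_{k-1}(x,b_{k-1})\,\frac{b_k(y)}{a_{k-1}+b_k(y)}\,c_{k-1}\,dx\,dy.$$

By Cauchy–Schwarz and the same two substitutions, it is at most $\|\psi_{k-1}\|_2(\int b_k)^{1/2}\le\pi^{k-2}$. ■

**Proof of Theorem 3** By Equation (3), positive dependence means that $\sigma_i=\theta_i+\tau_i\le1$ for $0<i<k$. It follows that

$$t_i\le1-\sigma_i/2,\qquad\frac{\tau_i}{1-\theta_i}\le\sigma_i.$$

Let $\kappa=1/(8\pi\Delta)$. By Lemma 7, the paths of order $k\ge r-1$ with $\sum_i\sigma_i>\kappa(k-2)$ contribute at most $e^{-\kappa(r-3)/2}$ in total.

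For the other paths, put $\rho_i=\mu_{i-1}/(d_{i-1}\mu_i)$. Equation (2) gives

$$\frac{a_{i-1}}{d_{i-1}}=\theta_{i-1}\rho_i,\qquad\frac{\lambda_i}{\mu_i}=(1-\theta_{i-1})\rho_i,\qquad\prod_{i=1}^k\rho_i=\frac Z{d_0\cdots d_kZ_\gamma}.$$

Keeping only the terms of $\lambda_i$ in which $e_i$ wins shows that $b_k/d_k\le\lambda_k/\mu_k$ and

$$\frac{b_i}{d_i}\le\frac{\tau_i}{1-\theta_i}\cdot\frac{\lambda_i}{\mu_i}\qquad(0<i<k).$$

Since all $d_i\le1$, we obtain $a_{i-1}+b_i\le\rho_i$ for every $i$, and $a_{i-1}+b_i\le(\sigma_{i-1}+\sigma_i)\rho_i$ for $1<i<k$. The arithmetic-geometric mean inequality bounds the product of these $k-2$ coefficients by $(2\kappa)^{k-2}$. Using $W_i\le2c_id_i$ on the interior edges,

$$Zp(\gamma)\le2^k(2\kappa)^{k-2}\,\frac{a_0c_1\cdots c_{k-1}b_k}{\prod_i(a_{i-1}+b_i)}\,Z_\gamma.$$

The integral of $Z_\gamma$ over $\mathbf x_{C\setminus\gamma}$ is at most one, and there are at most $\Delta^k$ paths of order $k$. By Lemma 8, they contribute at most $4\Delta^22^{-(k-2)}$. Lemma 6 now gives the bound

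$$\Delta|A|\left(e^{-(r-3)/(16\pi\Delta)}+8\Delta^22^{-(r-3)}\right)\le10\,|A|\,\Delta^3e^{-r/(51\Delta)}.\qquad■$$

The matching lower bound, Proposition 4, is proved in the Appendix.

## 4. Networks of Arbitrary Bivariate Functions

Without positive dependence, the terms $a_ib_i$ can dominate. A run of such terms describes a path that follows the true winners from node to node. We will show that either the next winner is usually predictable, in which case there are too few such paths, or other edges often supply competing explanations, in which case the second sample is unlikely to retrace the path.

We may assume that $\Delta$ exceeds any fixed absolute constant, since this only changes $K$.

### 4.1 Predictable Paths

Let $E_i$ be the set of edges at $v_i$ other than $e_0$ and those meeting $v_1,\dots,v_{i-1}$. These sets are disjoint, and $e_i$ is the only path edge in $E_i$. For $e\in E_i$, let $F_e,f_e$ be the CDF and density of $Y^e_{v_i}$, and put

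$$\nu_e(x)=f_e(x)\prod_{e'\in E_i\setminus e}F_{e'}(x).$$

The *favorite* $e_i^*(x)$ is the edge of $E_i$ maximizing $\nu_e(x)$, with ties broken in a fixed order. Step $i$ is an *upset* if $e_i\ne e_i^*(x_i)$. Let $g_i$ be the density of $Y^{e_i}_{v_{i+1}}$, and put $U_i=a_i/g_i(x_{i+1})\le1$.

**Lemma 9** *The paths with at most $k/\Delta$ upsets contribute at most $0.9^k$ to $Q_k$. Those with $U_1\cdots U_{k-1}<\Delta^{-8k}$ contribute at most $(2/\Delta)^k$.*

**Proof** Since $p(\gamma)\le1$, we have $Zp(\gamma)\le\sqrt{2W_0\cdots W_k}\,Z_\gamma$. Moreover,

$$\int Z_\gamma\,d\mathbf x_{C\setminus\gamma}\le\prod_{i=1}^k\ \prod_{e\in E_i\setminus e_i}F_e(x_i).$$

Start from the unit vector $\sqrt{2W_0}\in L^2(\mathbb R)$ and integrate $x_1,x_2,\dots$ in turn. Choosing $e_i=e$ applies the kernel $\sqrt{W_i}\prod_{e'\in E_i\setminus e}F_{e'}$. On an interior edge $W_i=\partial_{v_{i+1}}[b_id_i]$, so $\int W_i\,dx_{i+1}=f_eF_e$. On the last edge $W_k=f_eF_e$. In both cases the Hilbert–Schmidt norms $h_e$ of the kernels satisfy

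$$\sum_{e\in E_i}h_e^2=\sum_e\int f_eF_e\prod_{e'\ne e}F_{e'}^2=\frac12.$$

Give each upset the weight $1/(10\Delta)$. For an input $\psi$, the sum of the output norms over all choices of $e$ is at most

$$\sum_eh_e\Big(\|\psi\mathbf 1\{e_i^*=e\}\|_2+\frac{\|\psi\|_2}{10\Delta}\Big)\le0.81\,\|\psi\|_2.$$

The first claim follows because $0.81\,(10\Delta)^{1/\Delta}\le0.9$.

For the second, $\iint c_id_iU_i^{-1/2}\le\int_0^1U^{-1/2}dU=2$ and $\iint a_ib_iU_i^{-1/2}\le\iint g_if_{e_i}=1$. Each kernel $\sqrt{W_i}\,U_i^{-1/4}$ therefore has norm less than 2. Hence $\sum_\gamma\mathbb E[p(\gamma)\prod_iU_i^{-1/4}]\le(2\Delta)^k$, which gives the claim. ■

### 4.2 Following the Winners

An *instruction* is a set $S\subseteq\{1,\dots,k-1\}$ together with a label in $\{1,\dots,\Delta\}$ for each $i\in S$. Number the edges at every node. An instruction then defines a walk from $v_1$ as a function of an unconditioned sample $Y$.

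At step $i$, reveal $Y^e$ for all $e\in E_i$. Let $\hat e$ be the edge of $E_i$ with the largest value at $v_i$, and let $\hat x$ be that value. Follow $\hat e$ if $i\notin S$, and the labeled edge if $i\in S$. Stop after $k$ steps, on leaving $C$, or when $E_i$ contains no admissible edge. Let $\mathcal F_{i-1}$ be the information revealed before step $i$.

For $e=v_iu\in E_i$, let $T_e$ be the largest value at $u$ of the other edges at $u$. We take $T_e=-\infty$ if there are none, except that $T_e=\infty$ whenever $u\notin C$. Since the graph is simple, $T_e$ does not involve the edges of $E_i$. Call $e$ *covered* if $Y^e_u<T_e$. With $e^*=e_i^*(\hat x)$ and $\eta=\Delta^{-8}$, define three events:

- $\mathsf U_i$ is the event $\hat e\ne e^*$.
- $\mathsf H_i$ holds if $\hat e$ is not covered. It also holds if $\hat e\ne e^*$, the edge $e^*$ is covered, and $\partial_{v_i}[\phi_{e^*}](\hat x,T_{e^*})\ge f_{e^*}(\hat x)/2$.
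- $\mathsf D_i$ holds if $\eta g_{i-1}(\hat x)>\sum_{e\in E_i}\nu_e(\hat x)$. It also holds if $\hat e$ is covered and $\phi_{\hat e}(\hat x,T_{\hat e})\le\eta$.

Put

$$\Xi_i=\mathbf 1_{\mathsf H_i}-\frac{\mathbf 1_{\mathsf U_i}}{2\Delta^5}-2\cdot\mathbf 1_{\mathsf D_i},$$

with $\Xi_i=0$ for steps that are not taken.

**Lemma 10** *For every instruction, $\mathbb P\big[\sum_i\Xi_i<-0.3\,k\Delta^{-6}\big]\le\exp(-k\Delta^{-24})$.*

**Proof** We first work conditionally on $\mathcal F_{i-1}$. The density of $\hat x$ is $\sum_e\nu_e$, so the first case of $\mathsf D_i$ has probability at most $\eta$. For a fixed edge and a fixed $T$,

$$\mathbb P\big[Y_u^e<T,\ \phi_e(Y^e_{v_i},T)\le\eta\big]\le\eta.$$

Thus $\mathbb P[\mathsf D_i]\le(\Delta+1)\eta$.

Next let $q=\mathbb P[\mathsf U_i]$. If $q>0$, choose $e\ne e'$ such that $m(x)=\nu_e(x)\mathbf 1\{e_i^*(x)=e'\}$ has integral $q_0\ge q/\Delta^2$. Note that $m\le\nu_{e'}\le f_{e'}$. Condition on the edges outside $E_i$, which fixes $T=T_{e'}$, and put

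$$I=\{x:\partial_{v_i}[\phi_{e'}](x,T)\ge f_{e'}(x)/2\},\qquad s=\int_Im.$$

The probability that $\hat e=e'$ and $e'$ is not covered is at least $\frac12\int_{I^c}\nu_{e'}\ge(q_0-s)/2$. The probability that $\hat e=e$, $e^*=e'$, $\hat x\in I$ and $e'$ is covered is at least

$$\int_Im(x)\,\phi_{e'}(x,T)\,dx\ge\frac12\int_Im(x)\int_{I\cap(-\infty,x]}m(y)\,dy\,dx=\frac{s^2}4.$$

These are disjoint parts of $\mathsf H_i$, so

$$\mathbb P[\mathsf H_i]\ge\frac{q_0^2}4\ge\frac{q^2}{4\Delta^4}\ge\frac q{2\Delta^5}-\frac1{4\Delta^6}.$$

The final bound also holds when $q=0$. Hence $\mathbb E[\Xi_i\mid\mathcal F_{i-1}]\ge-0.26\,\Delta^{-6}$.

Once step $i$ has begun, $\Xi_i$ is a function of the at most $\Delta^2$ edges that meet a neighbor of $v_i$. Each edge affects at most $2\Delta$ steps, because the $v_i$ are distinct. Reveal edges one at a time in the order of the walk, and then reveal the remaining relevant edges. The sum, over the steps already begun, of

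$$\mathbb E[\Xi_i\mid\text{revealed edges}]-\mathbb E[\Xi_i\mid\mathcal F_{i-1}]$$

is a martingale with at most $N=k\Delta^2$ increments, each bounded by $L=8\Delta$. By Azuma (1967), it ends below $-z$ with probability at most $\exp(-z^2/(2NL^2))$. Taking $z=0.04\,k\Delta^{-6}$ proves the lemma. ■

### 4.3 Combining the Estimates

**Proof of Theorem 2** We will show that

$$Q_k\le10k\exp(-k\Delta^{-130}),\tag{4}$$

which suffices by Lemma 6. Since $Q_k\le1$, we may assume $k\ge\Delta^7$. By Lemma 9, we may restrict attention to paths with more than $k/\Delta$ upsets and $\prod_iU_i\ge\Delta^{-8k}$.

Write $p(\gamma)=\sum_Sp(\gamma,S)$, where $p(\gamma,S)$ takes the term $c_id_i$ from $W_i$ for $i\in S$, and the term $a_ib_i$ for the other interior edges. Put $\zeta=\Delta^{-25}$ and $\kappa=(\zeta/\Delta)^4$. Equation (3) and Lemma 7 give

$$\sum_{\gamma,S}p(\gamma,S)\prod_{i\in S}(1+\theta_i)\le1.$$

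The pairs $(\gamma,S)$ with $\theta_i\ge\kappa$ for at least $\zeta k$ indices $i\in S$ thus contribute at most $(1+\kappa)^{-\zeta k}$. We discard these as well.

*A change of measure.* Let $\Theta=\theta_0\cdots\theta_{k-1}=a_0\cdots a_{k-1}d_kZ_\gamma/Z$. Then

$$Zp(\gamma,S)=2\,\Theta\,\prod_{i\in S}\frac{c_i}{a_i}\cdot\Big[d_0\prod_{i\in S}d_i\prod_{i\in\{1,\dots,k\}\setminus S}b_i\cdot Z_\gamma\Big].\tag{5}$$

Fix $(x_i)_{i\in S}$. The bracket is the density of the other observed variables on the event that $e_i$ wins at $v_i$ for each $i\notin S$ and $X_{v_i}\le x_i$ for each $i\in S$. We can therefore integrate Equation (5) by taking an expectation over an unconditioned sample $Y$ and integrating over $(x_i)_{i\in S}$. In this representation $x_v\ge X_v$ at every observed node, with equality except at the $v_i$ with $i\in S$. For each instruction and each $Y$, the only path that can contribute is the walk of Section 4.2.

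Let $n=|S|$. Integrate in increasing order of $i\in S$, using $(c_i/a_i)\,dx_i=dU_i/U_i$. Over the region $\prod_{i\in S}U_i\ge\Delta^{-8k}$, the integral of $\prod_{i\in S}c_i/a_i$ is at most $(8k\log\Delta)^n/n!$. Summing over instructions of size $n$ gives at most

$$\binom kn\Delta^n\frac{(8k\log\Delta)^n}{n!}\le J_n,\qquad J_n=(\Delta k/n)^{2n},\quad J_0=1.$$

*The case $n\ge2\zeta k$.* At least half the indices of $S$ have $\theta_i<\kappa$, so $\Theta\le\kappa^{n/2}$. Size $n$ therefore contributes at most $2J_n\kappa^{n/2}\le2\cdot4^{-n}$.

*The case $n<2\zeta k$.* Expand $Z_\gamma=\sum_{\bar w}z(\bar w)$ over the winners $\bar w$ on $C\setminus\gamma$. Extending $\bar w$ so that $e_{i-1}$ wins at every $v_i$ gives a term of $Z$ equal to $a_0\cdots a_{k-1}d_kz(\bar w)$.

At an upset $i$ whose favorite is not used by $\bar w$, we may let the favorite win instead. This multiplies the term by at least $d_{i-1}b_i^*/a_{i-1}$, where $b_i^*$ is the derivative of the favorite's CDF in $x_i$. These replacements involve different edges for different $i$. Let $\Lambda(\bar w)$ be the product of $1+d_{i-1}b_i^*/a_{i-1}$ over such upsets. Then $\sum_{\bar w}z(\bar w)\Lambda(\bar w)\le Z_\gamma/\Theta$, and Cauchy–Schwarz gives

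$$\Theta Z_\gamma\le\sum_{\bar w}\frac{z(\bar w)}{\Lambda(\bar w)}.$$

We may thus replace $\Theta$ by $1/\Lambda$ in the expectation over $Y$, with $\bar w$ the true winners.

Outside the exceptional event of Lemma 10, the lower bound on the number of upsets gives

$$\sum_i(\mathbf 1_{\mathsf H_i}-2\cdot\mathbf 1_{\mathsf D_i})\ge0.2\,k\Delta^{-6}-n.$$

Call $i\in\{2,\dots,k-1\}$ *good* if $i-1,i,i+1\notin S$, the event $\mathsf H_i$ holds, and $\mathsf D_{i-1},\mathsf D_i$ both fail. There are at least $0.2\,k\Delta^{-6}-4n-2\ge0.1\,k\Delta^{-6}$ good indices.

At a good index, $e_{i-1}$ and $e_i$ are covered, because $e_i$ and $e_{i+1}$ win at their far ends. Hence the second case of $\mathsf H_i$ holds. So $i$ is an upset whose favorite $e^*$ is unused by $\bar w$. The argument at the far end of $e^*$ is at least $T_{e^*}$, so $b_i^*\ge f_{e^*}(x_i)/2$.

Since $T_{e_{i-1}}=x_i$, the failure of $\mathsf D_{i-1}$ gives $d_{i-1}>\eta$. The failure of $\mathsf D_i$ gives $a_{i-1}\le g_{i-1}(x_i)\le\Delta f_{e^*}(x_i)/\eta$. Each good index therefore contributes a factor of at least $1+\Delta^{-17}/2$ to $\Lambda$, and $\Lambda\ge\exp(k\Delta^{-24})$.

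On the exceptional event, which depends only on $Y$ and the instruction, we use $\Lambda\ge1$. Size $n$ then contributes at most $4J_n\exp(-k\Delta^{-24})$. In the present range $J_n\le(\Delta/2\zeta)^{4\zeta k}\le\exp(k\Delta^{-24}/2)$. Adding all the contributions gives Equation (4). ■

## 5. Networks of Trivariate Functions

With three arguments, a function can report its state through two variables. We will use this redundancy to carry information from the leaves of a tree to its root.

**Proof of Theorem 5** Fix a large integer $n$ and put $p=n^{-7/5}$. Each function is independently *on* with probability $p$. Its three values are independent and uniform on $(0,1)$ if it is on, and on $(-1,0)$ otherwise. This defines $\phi$.

Give every function one parent variable and two child variables. The parent of the root function is $\alpha$. Every child variable is the parent of $n$ further functions, down to a last level whose child variables form $B$. Let $C$ contain all variables except $\alpha$ and those of $B$.

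*With $\mathbf X_B$, the root can be decoded.* Working upward, *flag* a function if both its children are positive and at least one of them has no flagged function directly below it. On the last level the flags are exact. We claim that an off function is flagged with probability at most $p$, and an on function is missed with probability at most $(2np)^2$.

Assume this one level down. Missing an on function requires a flag below each child, which has probability at most $(2np)^2$. Flagging an off function requires an on function below one child and a missed on function below the other. This has probability at most $2(np)^2(2np)^2\le p$. The claim follows by induction.

*Without $\mathbf X_B$, the root is often hidden.* Let $q_s$ be the probability that function $s$ is on, given the variables of $C$ below it. For $u\in C$, let $\Sigma_u$ be the sum of $q_s$ over the functions directly below $u$. We claim that $\mathbb P[\Sigma_u\ge np/8]\ge1/2$. On the lowest level of $C$ we have $\Sigma_u=np$.

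Given the observations below $u$, the largest value that $u$ receives from below has CDF $\mu(x)=\prod_s(1-q_s+q_sx)$ on $(0,1)$, and $\mu'/\mu\ge\Sigma_u$. A positive observation $x$ at $u$ multiplies the odds that the function above it is on by

$$\frac{\mu+x\mu'}{\mu'}\le1+\frac1{\Sigma_u}.$$

Let $H_s$ be the event that both children of $s$ are positive and have $\Sigma_u\ge np/8$. On $H_s$ we get $q_s\le\eta$, where now $\eta=162/(n^2p)$. By induction,

$$\mathbb E[q_s\mathbf 1_{H_s}]=\mathbb P[s\text{ is on},\,H_s]\ge p/4.$$

A sum of $n$ independent copies of $q_s\mathbf 1_{H_s}$ has mean at least $np/4$ and variance at most $np\eta$. By Chebyshev's inequality it falls below $np/8$ with probability at most $64\eta/(np)=O(n^{-1/5})$. This proves the claim.

Finally, let $s$ be the root, and consider the event that $X_\alpha>0$, $H_s$ holds and $s$ is flagged. Its probability is at least $p/4-p(2np)^2$. If $X_\alpha$ is redrawn given $\mathbf X_C$ alone, its probability is at most $\eta\,\mathbb P[s\text{ is flagged}]\le2\eta p$. Hence $\delta(\alpha,B\mid C)\ge p/8$, however deep the tree is. ■

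## 6. Conclusion

We have shown that pairwise CDNs satisfy an approximate form of the undirected Markov property, in addition to the exact marginal independence properties of bi-directed graphs. The error decays exponentially with the width of the separator, uniformly over the CDN functions. The property fails for general bi-directed models on a path, and for CDNs with trivariate functions on a tree.

### 6.1 Future Work

The exponent in Theorem 2 is large and has not been optimized. We do not know whether the decay length is $O(\Delta)$ for all bivariate functions. Proposition 4 concerns the sum over many distant sets, so the best rate for a single set remains open. Our bounds are averages over observations drawn from the model, and our proofs require densities. Discrete variables would need a further argument, because several edges can then win at the same node.

## Appendix A.

Here we prove Proposition 4.

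### A.1 The Network

Let $\varepsilon=1024/\Delta^2$ and $h=\Delta\varepsilon$. Take the infinite tree in which every *inner* node has $\Delta-1$ inner neighbors and one leaf. Each edge carries one uniform point of $(-1,0)^2$ and a Poisson number, with mean $\varepsilon$, of uniform points of $(0,1)^2$. Let $Y^e$ be their coordinatewise maximum. Writing $\bar x$ for $x$ clipped to $[0,1]$, its CDF is

$$\phi(x,y)=\overline{(x+1)}\;\overline{(y+1)}\;e^{-\varepsilon(1-\bar x\bar y)},$$

which has a density and is positively dependent. Let $C$ consist of the inner nodes in a large ball. The edges meeting $C$ form our finite CDN.

Consider a path $\gamma=(u_0,\dots,u_\ell)$ inside $C$ with values $x_i\in(0,1)$. All integrals below are over this range. Let $\mathbb E_0$ denote expectation over the other observations given $\mathbf X_\gamma\le\mathbf x_\gamma$.

For an off-path edge $e$ at $u_i$, let $\mu_e(x_i)$ be its DSP message: the product of the functions in its branch, differentiated in the observed variables of that branch other than $x_i$. Put $R_e=\mu_e'/\mu_e$. Under $\mathbb E_0$ the branches are independent with densities $\mu_e(x_i)/\phi(x_i,\infty)$, so $\mathbb E_0R_e=\varepsilon$.

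Let $m_i$ be the sum of these ratios at $u_i$, plus $\varepsilon x_j$ for each path neighbor $u_j$. The $m_i$ are independent with $\mathbb E_0m_i\le h$, and the product rule gives

$$Z=\partial_{C\setminus\gamma}[F]\cdot\mathcal K(m_0,\dots,m_\ell),\qquad\mathcal K=\sum_{M}\varepsilon^{|M|}\prod_{i\text{ unmatched}}m_i,\tag{6}$$

where $M$ ranges over the matchings of $\gamma$.

We claim that a sum of $\Delta-1$ ratios entering a node is at least $h/8$ with probability at least $1/2$, and argue by induction from the boundary. Suppose $e$ joins a node of value $x$ to an observed node of value $y\in(0,1)$ whose other ratios sum to $R$. Then $R_e=\varepsilon y+\varepsilon/(\varepsilon x+R)$. Relative to $dy$ times the law of the deeper observations given that this node is at most $y$, the branch has density at least $e^{-h}(\varepsilon x+R)$. Therefore

$$R_e'=\frac{\varepsilon}{\varepsilon x+R}\,\mathbf 1\{y>0,\ R\ge h/8\}$$

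satisfies $R'_e\le\min(R_e,8/\Delta)$ and $\mathbb E_0R'_e\ge\varepsilon/3$. For an edge to an unobserved node, take $R'_e=R_e=\varepsilon$. The sum of $\Delta-1$ such terms has mean at least $h/4$ and variance at most $8h/\Delta$. Chebyshev's inequality bounds the failure probability by $512/(h\Delta)=1/2$.

### A.2 Disagreements of Length Proportional to the Degree

Let $M$ be the set of inner edges on which a single Poisson point attains the maximum at both ends. A point at a prescribed location has intensity $\varepsilon$. The normalized terms of $\mathcal K$ are thus the conditional probabilities of the possible restrictions of $M$ to $\gamma$. For two conditionally independent copies $M,M'$, it follows that

$$\mathbb P[\gamma\subseteq M\triangle M']=2\varepsilon^\ell\int F(\mathbf x_\gamma)\,\mathbb E_0\Big[\frac{m_0m_\ell}{\mathcal K}\Big]\,d\mathbf x_\gamma.\tag{7}$$

By bounded martingale convergence, as $C$ grows this tends to the corresponding probability with all inner nodes observed. In that limit, let $N_\ell$ be the expected number of $\ell$-edge paths in $M\triangle M'$ starting at a given inner node $v$. The claim above and the identity $(h/8)^2=16\varepsilon$ give $N_1\ge h/3$.

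The difference $N_\ell-N_{\ell+1}$ counts paths that cannot be extended at their last node. Reversing a path is a symmetry of the limit, so this difference is at most the probability that $v$ has degree one in $M\triangle M'$. In that event $v$ is positive and unmatched in one copy. Either its leaf edge carries a Poisson point, or a point on one of its inner edges is beaten at the other end. Hence

$$N_\ell-N_{\ell+1}\le2(\varepsilon+h^2)\le4h^2.$$

From now on take $\ell=\lfloor1/(24h)\rfloor$, which is of order $\Delta$. Then $N_\ell\ge h/6$.

For a path with $\ell$ edges, define

$$I=((\Delta-2)\varepsilon)^\ell\int F(x_1,\dots,x_{\ell-1})\,\mathbb E_0\Big[\frac1{\mathcal K(h,m_1,\dots,m_{\ell-1},h)}\Big]\,dx_1\cdots dx_{\ell-1},$$

evaluated at $x_0=x_\ell=1$. Since $\mathcal K(h,m_1,\dots)=h\,\mathcal K(m_1+\varepsilon/h,\dots)$, any other end values give a number between $I$ and $(1+h)^2I$.

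The function $m_0m_\ell/\mathcal K$ is increasing and concave in each of $m_0$ and $m_\ell$. By Jensen's inequality, the right side of Equation (7), multiplied by the number $(\Delta-1)(\Delta-2)^{\ell-1}$ of paths from $v$, is at most $3h^2I$. This product tends to $N_\ell\ge h/6$. Thus every fixed path has $hI\ge1/20$ once $C$ is large enough.

### A.3 Concatenation

Now let $\gamma$ have $j\ell$ edges, and let $\alpha,\beta$ be the leaves at its ends. Setting $x_\alpha=0$ in Equation (6) multiplies the first factor by $e^{-\varepsilon x_0}$ and lowers $m_0$ by $\varepsilon$, and similarly for $\beta$. The three-term recursion for $\mathcal K$ gives

$$\big|\mathcal K\,\partial_{m_0}\partial_{m_{j\ell}}\mathcal K-\partial_{m_0}\mathcal K\,\partial_{m_{j\ell}}\mathcal K\big|=\varepsilon^{j\ell}.$$

The conditional covariance of the events $\{X_\alpha\le0\}$ and $\{X_\beta\le0\}$ therefore has absolute value at least $\varepsilon^{j\ell+2}/(2\mathcal K^2)$. Hence

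$$\delta(\alpha,\beta\mid C)\ge\frac{\varepsilon^{j\ell+2}}2\int F(\mathbf x_\gamma)\,\mathbb E_0[1/\mathcal K]\,d\mathbf x_\gamma.$$

Since $1/\mathcal K$ is decreasing and convex in each argument, we may replace $m_0,m_\ell,\dots,m_{j\ell}$ by $h$. Expanding at each junction gives

$$\mathcal K(\dots,h,\dots)\le\mathcal K(\dots,h)\,\mathcal K(h,\dots)/h.$$

Also, $F(\mathbf x_\gamma)$ is at least $e^{-(j+1)h}$ times the product of the CDFs of the $j$ block interiors. For large $C$, we conclude that

$$(\Delta-2)^{j\ell}\,\delta(\alpha,\beta\mid C)\ge\frac{\varepsilon^2}{2h}\,e^{-(j+1)h}\,20^{-j}\ge\Delta^{-4}\,21^{-j}.$$

There are at least $(\Delta-2)^{j\ell}$ leaves $\beta$ at distance $r=j\ell+2$ from $\alpha$. Summing over them proves Proposition 4. ■

## References

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, **19**:357-367, 1967.

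A. A. Balkema and S. I. Resnick. Max-infinite divisibility. *Journal of Applied Probability*, **14**:309-319, 1977.

M. Bayati, D. Gamarnik, D. Katz, C. Nair and P. Tetali. Simple deterministic approximation algorithms for counting matchings. In *Proceedings of the Thirty-Ninth ACM Symposium on Theory of Computing (STOC)*, 2007.

Z. Fan, T. L. H. Wee and K. Y. Yang. Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit. arXiv:2603.08542, 2026.

C. D. Godsil. Matchings and walks in graphs. *Journal of Graph Theory*, **5**:285-297, 1981.

G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, second edition. Cambridge University Press, 1952.

O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, **25**:190-232, 1972.

J. C. Huang and B. J. Frey. Cumulative distribution networks and the derivative-sum-product algorithm: Models and inference for cumulative distribution functions on graphs. *Journal of Machine Learning Research*, **12**:301-348, 2011.

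J. C. Huang, N. Jojic and C. Meek. Exact inference and learning for cumulative distribution functions on loopy graphs. *Advances in Neural Information Processing Systems*, **23**:874-882, 2010.

W.-K. Lam and A. Sen. Central limit theorem in disordered monomer-dimer model. arXiv:2208.02151, 2022.

E. Liebscher. Construction of asymmetric multivariate copulas. *Journal of Multivariate Analysis*, **99**:2234-2250, 2008.

I. Papastathopoulos and K. Strokorb. Conditional independence among max-stable laws. *Statistics and Probability Letters*, **108**:9-15, 2016.

S. Sang and T. H. Hsieh. Stability of mixed-state quantum phases via finite Markov length. *Physical Review Letters*, **134**:070403, 2025.

R. Silva. Bayesian inference in cumulative distribution fields. arXiv:1511.02796, 2015.

J. van den Berg. On the absence of phase transition in the monomer-dimer model. In *Perplexing Problems in Probability*. Birkhäuser, 1999.

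Y. Zhang and S. Gopalakrishnan. Conditional mutual information and information-theoretic phases of decohered Gibbs states. *Physical Review Letters*, **135**:160401, 2025.
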